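# Weight Decay Factors the Modulus: When the Exact Chinese Remainder Theorem Is Optimal for Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

McCracken et al. describe networks that add modulo $n$ as running an *approximate* Chinese Remainder Theorem (CRT). We ask how far "approximate" can be improved to "exact" when $n$ is composite. We study global minimizers of cross-entropy with weight decay on the full addition table, for one-hot, bias-free ReLU networks with one hidden layer of unrestricted width. Each prime $p$ has an explicit threshold $\kappa_p$ for the normalized weight decay $\lambda$, the same for every multiple $n$ of $p$. Above it, all weights ignore the $p$-part of the modulus exactly. Below it, the network predicts the sum modulo $p$ better than chance. The thresholds decrease strictly, so the prime factors of $n$ appear in increasing order. Just below its threshold, each prime appears as a separate CRT factor. In particular, every product of two distinct primes has an interval of $\lambda$ on which all minimizers solve the task by the exact CRT. This cannot persist: for $\lambda\le 1/5$, no minimizer splits along any coprime factorization. Moreover $\kappa_p=\kappa_\infty+\Theta(p^{-2})$ with $\kappa_\infty=1/(\sqrt6+\arctan\sqrt{3/2})$, so only small primes have a substantial advantage.

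## 1 Introduction

The *exact CRT hypothesis* says that a network adding modulo a composite number divides its neurons among the coprime factors and intersects their answers. McCracken et al. [1] began with this hypothesis, and their experiments led them to replace it by an approximate version. The evidence is mixed. Modulo $66$, their networks favor frequencies that share a factor with the modulus. Modulo $91$, their histogram of frequencies is flat. They ask why only some exact cosets are special [1, Appendix G.7].

We determine several regimes in which the hypothesis holds or fails for globally optimal, one-hot ReLU networks with one hidden layer. We do not assume that neurons are sinusoids.

**We show that weight decay acts as trial division.** For squarefree $n$, and away from the thresholds, the weights of every optimal network have least common period $\prod_{p\mid n,\ \kappa_p>\lambda}p$ (Theorem 4.3 and Corollary 4.4). Since $\kappa_2>\kappa_3>\kappa_5>\cdots$ (Theorem 4.2), lowering $\lambda$ reveals the primes from smallest to largest.

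**We give examples in which the exact CRT is forced.** Just below $\kappa_q$, the prime $q$ is handled by its own neurons (Theorem 4.5). This proves the hypothesis on an interval of $\lambda$ for every product of two distinct primes, including $91$. For $n=66$ we give an explicit interval on which only the frequencies $33$ and $\pm22$ occur.

**We bound how far the preference for exact cosets can go.** An exact CRT network can be optimal only if $\lambda>1/5$ (Theorem 4.8). The best single neuron always lives on the cosets of the least prime factor $p$ (Theorem 4.9). It beats the limit for large prime moduli by a factor of only $1+\Theta(p^{-2})$, which is $67\%$ for $n=66$ and $6\%$ for $n=91$.

## 2 Related work

Interest in modular addition began with grokking [2]. Nanda et al. [3] and Zhong et al. [4] found sinusoidal circuits in trained transformers, and Stander et al. [5] found coset circuits for permutation groups. McCracken et al. [1] connected these descriptions through approximate cosets. Their Remark 4.5 constructs an exact CRT network by hand, but does not address its optimality.

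Most exact theory concerns quadratic activations. Gromov [6] gave a Fourier solution, and Morwani et al. [7] characterized maximum-margin networks for prime moduli. Tian [8] constructed global optimizers for abelian groups under square loss. Kunin et al. [9] and He et al. [10, 11] analyzed training dynamics. For abelian groups of odd order, [11] finds that the selected frequency is uniformly distributed, so that model shows no preference for exact cosets.

ReLU behaves differently. Swaroop [12] studies square-wave input weights, and Memana [13] gives a counterexample to Fourier alignment for a single neuron. We know of no earlier theorem describing how optimal ReLU networks depend on the factorization of the modulus.

We use two established tools. One is the convex formulation of wide networks [14, 15]. The other is Pollard's theorem [16], used as a rearrangement inequality in the manner of Lev [17]. Rearrangement into intervals fails for composite moduli. Our main step, Lemma A.3, gets around this by sorting a neuron inside the cosets of a subgroup of prime order, in the spirit of Steiner symmetrization.

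## 3 Background

**Fourier analysis.** For $g:\mathbb Z_n\to\mathbb R$ write $\|g\|^2=\mathbb E_a\,g(a)^2$, $\sigma(g)^2=\operatorname{Var}g$ and $\hat g(f)=\mathbb E_a\,g(a)e^{-2\pi ifa/n}$. The *order* of a frequency $f$ is $n/\gcd(f,n)$. For $d\mid n$, a function is *$d$-periodic* if it depends only on $a\bmod d$. Equivalently, the orders of its frequencies divide $d$.

**Exact cosets and the exact CRT.** A *neuron* is a triple $(u,v,w)$ of real functions on $\mathbb Z_n$. It is $d$-periodic if all three functions are, in which case it activates on unions of exact cosets. Let $n=n_1n_2$ with $n_1,n_2>1$ coprime. A *CRT network* for this factorization is one in which every neuron is $n_1$-periodic or $n_2$-periodic. Finer factorizations are covered by grouping their factors.

**Problem setting and setup.** A network with neurons $(u_j,v_j,w_j)$ has logits
$$F_c(a,b)=\sum_j w_j(c)\,\mathrm{ReLU}\big(u_j(a)+v_j(b)\big).$$
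With $|\cdot|$ denoting the Euclidean or Frobenius norm, the objective is
$$\mathbb E_{a,b}\big[-\log\operatorname{softmax}(F(a,b))_{a+b}\big]+\frac\eta2\sum_j\big(|u_j|^2+|v_j|^2+|w_j|^2\big).$$
The *normalized weight decay* is $\lambda=\sqrt2\,n\eta>0$. An *optimal network* is a global minimizer over all finite widths. One of width at most $n^3+1$ always exists (Lemma A.1), so our statements cover all global minimizers at any fixed width of at least $n^3+1$.

## 4 Theoretical results

A ReLU neuron is an integral over the level sets of its input weights. We measure a neuron through the Fourier spectra of these sets, and then remove prime factors from $n$ one at a time.

### 4.1 A toolkit: level spectra and thresholds

**Definition 4.1 (Level spectrum).** For $u:\mathbb Z_n\to\mathbb R$ and $f\ne0$, put
$$S_u(f)=\int_{\mathbb R}\big|\widehat{1_{\{u>t\}}}(f)\big|^2\,dt .$$
For a prime $p$, let $\kappa_p$ be the maximum of $\big(\sum_{f\neq0}S_u(f)^2\big)^{1/2}/\sigma(u)$ over nonconstant $u:\mathbb Z_p\to\mathbb R$.

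**Theorem 4.2.** *We have $\kappa_2=1/2$ and $\kappa_3=2/(3\sqrt3)$. The sequence $\kappa_p$ is strictly decreasing, and*
$$\kappa_p=\kappa_\infty+\Theta(p^{-2}),\qquad \kappa_\infty=\frac1{\sqrt6+\arctan\sqrt{3/2}} .$$

See Appendix B for the proof. Equation (9) there determines $\kappa_p$ for every $p\ge5$.

| $p$ | 2 | 3 | 5 | 7 | 11 | 13 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\kappa_p$ | 0.5000 | 0.3849 | 0.3347 | 0.3179 | 0.3070 | 0.3051 | 0.2998 |
| $\kappa_p/\kappa_\infty$ | 1.668 | 1.284 | 1.116 | 1.060 | 1.024 | 1.018 | 1 |

### 4.2 Which primes does an optimal network use?

**Theorem 4.3.** *Let $n=p^en'$, where $p$ is prime, $e\ge1$ and $p\nmid n'$. Every optimal network satisfies the following.*

*(a) If $\lambda>\kappa_p$, every neuron is $n'$-periodic.*

*(b) If $\lambda<\kappa_p$, then on every input $(a,b)$ the softmax gives the coset $\{c\equiv a+b \bmod p\}$ probability at least*
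$$1-\Big(1-\frac1p\Big)\frac{\lambda}{\kappa_p}>\frac1p .$$

See Appendix C for the proof. Weights whose period is coprime to $p$ give the coset in (b) probability exactly $1/p$. This yields the following corollary.

**Corollary 4.4.** *Let $n$ be squarefree, and suppose $\lambda\ne\kappa_p$ for all $p\mid n$. The weights of every optimal network have least common period $\prod_{p\mid n,\ \kappa_p>\lambda}p$.*

### 4.3 The exact Chinese Remainder Theorem

A new prime could appear through neurons that mix it with the earlier primes. At first it does not.

**Theorem 4.5.** *Let $n=q^en'$, where $q$ is prime, $e\ge1$ and $q\nmid n'$. There is $\varepsilon=\varepsilon(n)>0$ such that, for $\kappa_q-\varepsilon<\lambda<\kappa_q$, every neuron of every optimal network is $q$-periodic or $n'$-periodic.*

**Corollary 4.6.** *Let $n=pq$ with $p<q$ prime. For $\kappa_q-\varepsilon(n)<\lambda<\kappa_q$, every optimal network is a CRT network and classifies all $n^2$ inputs correctly.*

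**Example 4.7.** *Let $n=66$ and $0.31\le\lambda<\kappa_3$. Every neuron of every optimal network is $2$-periodic or $3$-periodic, and both kinds occur. The frequencies present are therefore $33$ and $\pm22$.*

See Appendix D for the proofs. These are the two frequencies that [1, Appendix G.7] singles out as needing unusually few neurons.

### 4.4 How far does the preference for exact cosets go?

**Theorem 4.8.** *If $0<\lambda\le1/5$, then for every $n$, no optimal network is a CRT network for any coprime factorization of $n$.*

To measure the advantage of exact cosets, define
$$\operatorname{Corr}(F)=\mathbb E_{a,b}\big[F_{a+b}(a,b)-\mathbb E_cF_c(a,b)\big].$$
This is the first-order decrease of the loss at zero logits. The next result also covers untied trainable embeddings, for which $u_j=E\theta_j$ and $v_j=E'\theta'_j$. We write $\Theta,\Theta',W$ for the matrices with columns $\theta_j,\theta'_j,w_j$.

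**Theorem 4.9.** *Let $p$ be the least prime factor of $n$. A single neuron with $u,v,w\ne0$ satisfies*
$$\operatorname{Corr}\le\kappa_p\,\|w\|\sqrt{\|u\|\,\|v\|}.$$
*Equality is attained, and only by $p$-periodic neurons.*

*Suppose a network with untied embeddings maximizes $\operatorname{Corr}$ for given positive Frobenius norms of $E,E',\Theta,\Theta',W$. Then each of its neurons with $u_j,v_j,w_j\neq0$ is $p$-periodic.*

See Appendix E for both proofs.

## 5 Discussion and Conclusion

The hypothesis that McCracken et al. set aside has a regime in which it is a theorem. In our setting, optimal networks find the prime factors of the modulus in order, and each one first appears as an exact CRT component. Theorem 4.8 supports their decision to weaken the hypothesis, since at small weight decay some neurons must mix the factors.

The inverse-square law suggests why their two composite examples differ. The least prime factor of $66$ gives a large advantage to exact cosets, while that of $91$ gives a small one.

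### 5.1 Limitations and future work

Our results concern global optima and do not show that gradient descent finds them. The exact CRT intervals lie at strong weight decay. Example 4.7 corresponds to $\eta$ between about $3.3\times10^{-3}$ and $4.1\times10^{-3}$. The experiments modulo $66$ in [1] use weaker decay and trainable embeddings, so our agreement with them is qualitative. Only Theorem 4.9 covers embeddings.

The $\varepsilon(n)$ of Theorem 4.5 comes from a finiteness argument and may be very small. We leave open the true length of these intervals, and the thresholds at which higher prime powers appear.

## A Optimality conditions and the coset inequality

For a neuron, put
$$\rho(u,v)=\sqrt{\tfrac12(\|u\|^2+\|v\|^2)},\qquad \varphi_{u,v}(c)=\mathbb E_a\,\mathrm{ReLU}\big(u(a)+v(c-a)\big).$$
For a multiplier $m:\mathbb Z_n\to[0,\infty)$, put
$$N_m(u)^2=\sum_{f\ne0}m(f)^2S_u(f)^2.$$
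Call $m$ *feasible* at $\lambda$ if $N_m(u)\le\lambda\sigma(u)$ for all $u$. Call a nonconstant $u$ *tight* if equality holds.

**Lemma A.1.** *Optimal networks of width at most $n^3+1$ exist. All optimal networks have the same softmax output, of the form $\nu(c-a-b)$, where $\nu$ is invariant under multiplication by units.*

*For any network whose output has this form, define*
$$m(f)=1-\sum_k\nu(k)\cos(2\pi fk/n),$$
*which depends only on the order of $f$. The network is optimal if and only if:*

*(i) $m$ is feasible;*

*(ii) each nonzero neuron satisfies $\|w\|=\sqrt2\rho(u,v)$ and $|m\hat\varphi_{u,v}|=\lambda\rho(u,v)$, and $\hat w$ is a positive multiple of $m\hat\varphi_{u,v}$.*

*In an optimal network, the functions $u$ and $v$ of every nonzero neuron are tight.*

*Proof.* The penalty of a neuron is at least $\lambda\|w\|\rho(u,v)$, with equality exactly when $\|w\|=\sqrt2\rho(u,v)$. Rescaling achieves equality without changing the logits.

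The logit tensors of neurons with $\|w\|=\rho=1$ form a compact symmetric set $\mathcal A$. It spans $\mathbb R^{n^3}$, because $u=1_{\{a_0\}}-\frac12$ and $v=1_{\{b_0\}}-\frac12$ activate on one input only. Let $\|\cdot\|_{\mathcal A}$ be the norm with unit ball $\operatorname{conv}\mathcal A$, and let $\ell$ be the cross-entropy. Our problem is to minimize the convex coercive function $\ell(F)+\lambda\|F\|_{\mathcal A}$. Carathéodory's theorem gives the width bound.

The loss is strictly convex modulo functions of $(a,b)$ alone, so the optimal softmax is unique. It therefore inherits the symmetries of the problem. These include $(a,b,c)\mapsto(a+s,b+t,c+s+t)$ and multiplication by units.

For such an output, the pairing of $-\nabla\ell$ with the logits of a neuron is
$$\sum_f m(f)\,\overline{\hat w(f)}\,\hat\varphi_{u,v}(f).$$
By the subgradient condition, the network is optimal exactly when this pairing is at most $\lambda$ on $\mathcal A$ and $\langle-\nabla\ell,F\rangle$ equals the network's penalty. The first requirement says that
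$$|m\hat\varphi_{u,v}|\le\lambda\rho(u,v)\quad\text{for all }u,v.\tag{1}$$
Given (1), the second requirement is (ii).

Since $\mathrm{ReLU}(x+y)=\int1[x>t]\,1[y>-t]\,dt$, for $f\neq0$ we have
$$\hat\varphi_{u,v}(f)=\int\widehat{1_{\{u>t\}}}(f)\,\widehat{1_{\{v>-t\}}}(f)\,dt,\qquad|\hat\varphi_{u,v}(f)|^2\le S_u(f)S_v(f).\tag{2}$$
If $m$ is feasible, then, as $m(0)=0$,
$$|m\hat\varphi_{u,v}|\le\sqrt{N_m(u)N_m(v)}\le\lambda\sqrt{\sigma(u)\sigma(v)}\le\lambda\rho(u,v).$$
This proves (1), and shows that (ii) forces $u$ and $v$ to be tight. Conversely, take $u$ with mean zero and $v(b)=-u(-b)$. Then $\hat\varphi_{u,v}(f)=-S_u(f)$ for $f\ne0$, and $\rho=\sigma(u)$. So (1) implies feasibility. ∎

For a set $A$, write $s_A(f)=|\widehat{1_A}(f)|^2$. Let $g_k\ge0$ be the gap between the $k$th and $(k+1)$st largest values of $u$, and let $A_k$ be a set of $k$ points where $u$ is largest. Then
$$S_u=\sum_{k=1}^{n-1}g_k\,s_{A_k}.\tag{3}$$

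**Lemma A.2.** *Let $q$ be prime, and let $A,B\subseteq\mathbb Z_q$ have sizes $k,l$. With $I_k=\{1,\dots,k\}$,*
$$\sum_{f\ne0}s_A(f)s_B(f)\le\sum_{f\ne0}s_{I_k}(f)s_{I_l}(f).$$

*Proof.* Pollard's theorem [16] states the following. If $X,Y\subseteq\mathbb Z_q$ and $R(c)$ counts the representations $c=x+y$, then
$$\sum_c\min(t,R(c))\ge t\min(q,|X|+|Y|-t)$$
for integers $1\le t\le\min(|X|,|Y|)$. Intervals give equality.

Put $r_A(c)=|A\cap(A+c)|/q$, so that $\hat r_A=s_A$. Taking $X=A$ and $Y=-A$ shows that $r_A$ is majorized by $r_{I_k}$. All the functions $r_{I_k}$ are nonincreasing in the cyclic distance from $0$. Sorting $r_A$ and $r_B$ and summing by parts therefore gives $\mathbb E\,r_Ar_B\le\mathbb E\,r_{I_k}r_{I_l}$. Now apply Parseval and subtract the equal terms at $f=0$. ∎

Fix a prime $q\mid n$ and a function $u:\mathbb Z_n\to\mathbb R$. For $x\in\mathbb Z_{n/q}$, list the values of $u$ on the coset $\{a\equiv x\bmod n/q\}$ as $u^{(1)}(x)\ge\dots\ge u^{(q)}(x)$. Put $\bar u(i)=\mathbb E_x\,u^{(i)}(x)$, regarded as a function on $\mathbb Z_q$. The law of total variance gives
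$$\operatorname{Var}u=\mathbb E_i\operatorname{Var}u^{(i)}+\operatorname{Var}\bar u.\tag{4}$$
Also, $\operatorname{Var}\bar u=0$ exactly when $u$ is $(n/q)$-periodic. Define
$$J_u(f')=\mathbb E_iS_{u^{(i)}}(f')-S_u(qf')\quad(0\ne f'\in\mathbb Z_{n/q}),\qquad C_u=\sum_{\substack{f\ne\tilde f\\ f\equiv\tilde f\not\equiv0\ (q)}}S_u(f)S_u(\tilde f).$$

**Lemma A.3 (Coset inequality).** *We have $J_u\ge0$. If $m'$ is feasible at $\lambda$ on $\mathbb Z_{n/q}$, then*
$$\sum_{f'\ne0}m'(f')^2\big(S_u(qf')^2+J_u(f')^2\big)\le\lambda^2(\operatorname{Var}u-\operatorname{Var}\bar u).\tag{5}$$
*Moreover,*
$$\sum_{q\nmid f}S_u(f)^2+C_u\le\kappa_q^2\operatorname{Var}\bar u.\tag{6}$$

*Proof.* We have $\widehat{1_{\{u>t\}}}(qf')=\mathbb E_i\,\widehat{1_{\{u^{(i)}>t\}}}(f')$. So $J_u(f')$ is the integral over $t$ of the variance in $i$ of these coefficients, and it is nonnegative. By Jensen's inequality,
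$$S_u(qf')^2+J_u(f')^2\le\big(\mathbb E_iS_{u^{(i)}}(f')\big)^2\le\mathbb E_iS_{u^{(i)}}(f')^2.$$
Multiply by $m'(f')^2$ and sum. Feasibility and (4) give (5).

For $0\le x<n/q$, define $u_x(y)=u(x+yn/q)$ on $\mathbb Z_q$. Projecting onto the frequencies $f\equiv j\pmod q$ is the same as projecting onto frequency $j$ inside each coset. Parseval, applied to every level set, therefore gives
$$\sum_{f\equiv j\ (q)}S_u(f)=\mathbb E_xS_{u_x}(j)\qquad(j\ne0).$$
Hence the left side of (6) equals $\sum_{j\ne0}(\mathbb E_xS_{u_x}(j))^2$.

Expand each $S_{u_x}$ by (3) and apply Lemma A.2 to every pair of terms. The average over $x$ of the $k$th gap of $u_x$ is the $k$th gap $\bar g_k$ of $\bar u$. The level sets of $\bar u$ are the intervals $I_k$. Thus the sum is at most
$$\sum_{j\ne0}\Big(\sum_k\bar g_k\,s_{I_k}(j)\Big)^2=\sum_{j\ne0}S_{\bar u}(j)^2\le\kappa_q^2\operatorname{Var}\bar u.\qquad∎$$

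## B Proof of Theorem 4.2

**Reduction to a quadratic form.** By (3) and Lemma A.2, we may assume $u(1)\ge\dots\ge u(p)$. Put $h=\lfloor p/2\rfloor$ and $x_i=\frac12(u(i)-u(p+1-i))$ for $i\le h$. Then $x_1\ge\dots\ge x_h\ge0$ and $\operatorname{Var}u\ge\frac2p|x|^2$, with equality for antisymmetric $u$.

The functions $r_{I_k}$ and $r_{I_{p-k}}$ differ by a constant. For $k\le h$ we have $p\,r_{I_k}(c)=\sum_{i\le k}1[|c|<i]$, where $|c|$ is cyclic distance from $0$. So $\sum_{f\neq0}S_u(f)^2$ is the variance of $\frac2p\sum_ix_i1[|c|<i]$.

Put $L=p/2$ and $z_i=i-\frac12$. These indicators are nested and have means $z_i/L$. Therefore
$$\kappa_p^2=\frac{\mu_p}{L^2},\qquad\mu_p=\max_{\substack{x_1\ge\dots\ge x_h\ge0\\x\neq0}}\frac{x^{\mathsf T}\Gamma x}{|x|^2},\qquad\Gamma_{ij}=\min(z_i,z_j)-\frac{z_iz_j}L.$$
Direct calculation gives $\kappa_2^2=1/4$, $\kappa_3^2=4/27$ and $\kappa_5^2=14/125$, which are decreasing. From now on let $p\ge5$ and $\mu=\mu_p$. The test vector $(1,1,0,\dots,0)$ gives $\mu\ge7/10$.

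**The maximizer.** Let $x$ be a maximizer and put $Z=\Gamma x$. The $Z_i$ are the values at $z_i$ of a piecewise linear function that vanishes at $0$ and $L$ and whose slope drops by $x_i$ at $z_i$. They are positive and concave in $i$. Set $Z_{h+1}=0$, noting that $z_{h+1}=L$.

The first-order conditions say that $\mu x$ is the projection of $Z$ onto the cone of nonincreasing nonnegative vectors. Choose $k\le h$ maximizing $M_k=(Z_1+\dots+Z_k)/k$. Then $Z_k\ge M_k\ge Z_{k+1}$. By concavity,
$$\xi=(M_k,\dots,M_k,Z_{k+1},\dots,Z_h)$$
lies in the cone. The vector $Z-\xi$ has nonpositive partial sums and is orthogonal to $\xi$. Hence $\mu x=\xi$.

Scale so that $x_1=\dots=x_k=1$, and put $\tau=6\mu-1$. If $s$ is the initial slope, then
$$Z_i=s\big(i-\tfrac12\big)-\tfrac12i(i-1)\quad(i\le k+1),\qquad 3sk=\tau+k^2,\tag{7}$$
where the second equation is $M_k=\mu$. It follows that
$$Z_k-\mu=\tfrac16(k-1)(3s-2k+1),\qquad Z_{k+1}-\mu=\tfrac16(k+1)(3s-2k-1).$$
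Since $\tau>2$, the inequalities $Z_k\ge\mu\ge Z_{k+1}$ give
$$k\ge2,\qquad k^2-k\le\tau\le k^2+k.\tag{8}$$

For $k<i\le h$ we have $Z_{i-1}-2Z_i+Z_{i+1}=-Z_i/\mu$. Define $\theta\in(0,\pi)$ by $\sin(\theta/2)=1/(2\sqrt\mu)$. Then, for $k\le i\le h+1$, the value $Z_i$ is a fixed positive multiple of $\sin(\theta(L-z_i))$. Positivity of $Z_k,\dots,Z_h$ gives $\theta(L-z_k)<\pi$. Put
$$T=\tan\frac\theta2=\frac1{\sqrt{4\mu-1}},\qquad D=\frac{Z_k+Z_{k+1}}{Z_k-Z_{k+1}}=\frac{k(2\tau-k^2)}{2k^2-\tau}>0.$$
The addition formulas give $\tan(\theta(L-k))=TD$. Thus
$$\frac p2=\Lambda(\mu_p),\qquad\text{where}\quad\Lambda(\mu)=k+\frac\psi\theta,\quad\psi=\arctan(TD).\tag{9}$$

**Monotonicity.** Equations (8) and (9) define $\Lambda$ for all real $\mu>1/2$. Its value is the first zero after $k$ of the sinusoid with angular frequency $\theta$ through $(z_k,Z_k)$ and $(z_{k+1},Z_{k+1})$, where $Z$ is given by (7).

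At a breakpoint $\tau=k^2+k$, the choices $k$ and $k+1$ give the same $s$, and $Z_{k+1}=\mu$. The three values $Z_k,Z_{k+1},Z_{k+2}$ then lie on one sinusoid, which is positive on $[k,k+1]$. So $\Lambda$ is continuous.

Between breakpoints, $\theta'=-T/\mu$. With $X=\mu\psi'/T$, this gives
$$2\mu\Lambda'=\frac{2T}{\theta}\,(\Lambda+X-k).\tag{10}$$
Write $y=\tau-k^2$, so that $|y|\le k$. Using $T'=-2T^3$ and $D'=18k^3/(k^2-y)^2$, we obtain
$$X=\frac{\mu\big((4\mu-1)D'-2D\big)}{4\mu-1+D^2}=k+\frac{3k(k^2-1)(k^2-y^2)}{(2\tau-1)(k^2-y)^2+3k^2(k^2+2y)^2}\ \ge k.$$
Since $2T>\theta$, equation (10) shows that $\Lambda(\mu)/\sqrt\mu$ is strictly increasing. Hence $\mu_p$ increases with $p$, and $\kappa_p=\sqrt{\mu_p}/\Lambda(\mu_p)$ strictly decreases.

**The limit.** As $\mu\to\infty$, we have $k/\sqrt\mu\to\sqrt6$, $\theta\sqrt\mu\to1$ and $TD\to\sqrt{3/2}$. This gives $\kappa_\infty$, and also $\mu_p=\Theta(p^2)$.

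In (10) we have $2T/\theta=1+\Theta(1/\mu)$ and $0\le(X-k)/\Lambda=O(1/\mu)$. So the derivative of $\log(\Lambda/\sqrt\mu)$ is $\Theta(\mu^{-2})$. Integrating from $\mu_p$ to infinity gives $\log(\kappa_p/\kappa_\infty)=\Theta(p^{-2})$. ∎

## C Proof of Theorem 4.3

**Part (a).** Take an optimal network for $\mathbb Z_{n/p}$ at the same $\lambda$, with multiplier $m'$. If $n=p$, take the zero network. *Lift* it by composing its weights with reduction modulo $n/p$.

Lifting preserves the norms $\|\cdot\|$ and adds $\log p$ to the objective. The lifted multiplier satisfies $m(pf')=m'(f')$, and $m(f)=1$ for $p\nmid f$. Condition (ii) of Lemma A.1 is preserved. By (5) and (6),
$$N_m(u)^2\le\lambda^2\operatorname{Var}u-(\lambda^2-\kappa_p^2)\operatorname{Var}\bar u.\tag{11}$$
So $m$ is feasible and the lift is optimal. Hence $m$ is the multiplier of every optimal network.

By (11), every tight $u$ has $\operatorname{Var}\bar u=0$ and is therefore $(n/p)$-periodic. In any optimal network, all $u_j$ and $v_j$ are thus $(n/p)$-periodic, and by (ii) so are all $w_j$. The network is a lift of a network on $\mathbb Z_{n/p}$, which must itself be optimal. Repeating the argument $e$ times proves (a).

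**Part (b).** Let $m_p$ be the common value of $m$ on the frequencies of order $p$. Testing feasibility on the lift of a maximizer in Definition 4.1 gives $m_p\le\lambda/\kappa_p$. Finally,
$$\sum_{p\mid k}\nu(k)=\frac1p\sum_{j=0}^{p-1}\big(1-m(jn/p)\big)=1-\Big(1-\frac1p\Big)m_p.\qquad∎$$

For later use, consider $n=p$ and $\lambda<\kappa_p$. The optimal network is nonzero by (b), so a tight function exists. Hence in this case
$$m(f)=\lambda/\kappa_p\quad\text{for all }f\ne0.\tag{12}$$

## D Proofs of Theorem 4.5, Corollary 4.6 and Example 4.7

In a CRT network, $\nu$ is a product measure on $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$. If the order of $f_i$ divides $n_i$, then
$$1-m(f_1+f_2)=(1-m(f_1))(1-m(f_2)).\tag{13}$$

Fix a prime $q\mid n$. Call a frequency $f$ *mixed* if $q\nmid f$ and its order is not $q$. We first show that the slack in Lemma A.3 controls the mixed frequencies.

**Lemma D.1.** *There is a constant $K=K(n)$ such that, for all $u$,*
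$$\sum_{f\text{ mixed}}S_u(f)^2\le K\,\Delta(u),\qquad\text{where }\Delta(u)=C_u+\sum_{f'\ne0}J_u(f')^2.$$

*Proof.* We claim that $\Delta(1_A)>0$ whenever $s_A(f)>0$ for some mixed $f$. For a unit $t$, the number $\widehat{1_A}(tf)$ is a Galois conjugate of $\widehat{1_A}(f)$. So $s_A$ is positive at every frequency with the same order as $f$.

If $q^2\mid n$, take the unit $t=1+n/q$. Then $tf\ne f$ and $tf\equiv f\pmod q$, so $C_{1_A}>0$.

If $q^2\nmid n$, take $t\equiv1\pmod q$ and $t\equiv-1\pmod{n/q}$. This again gives $C_{1_A}>0$, unless $f$ has order $2q$.

It remains to treat the case where $q^2\nmid n$, the order of $f$ is $2q$, and $C_{1_A}=0$. Here $q$ is odd. Each nonzero residue class modulo $q$ contains a frequency of order $2q$, so $s_A$ vanishes at every other frequency not divisible by $q$. On $\mathbb Z_{n/q}\times\mathbb Z_q$ this means that
$$1_A(x,y)=\alpha(x)+(-1)^x\beta(y),$$
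where $\beta\ne0$ has mean zero. The slices of $A$ therefore alternate between a nonempty proper subset of $\mathbb Z_q$ and its complement. These have different sizes, since $q$ is odd. So $1_A^{(1)}$ is constant, while some $1_A^{(i)}$ is the indicator of a parity class. Their coefficients at $f'=n/(2q)$ differ, which gives $J_{1_A}(f')>0$. This proves the claim.

In the notation of (3), both $S_u$ and $J_u$ are sums of nonnegative terms with coefficients $g_k$. Hence $\Delta(u)\ge\sum_kg_k^2\Delta(1_{A_k})$. By Cauchy–Schwarz,
$$\sum_{f\text{ mixed}}S_u(f)^2\le n\sum_kg_k^2\sum_{f\text{ mixed}}s_{A_k}(f)^2.$$
There are finitely many sets $A$, so the claim proves the lemma. ∎

**Proof of Theorem 4.5.** Let $\delta=1-\lambda/\kappa_q\in(0,\frac12]$. Take an optimal network for $\mathbb Z_{n/q}$, with multiplier $m'$. Its penalty is at most $\log n$, so its logits are bounded in terms of $n$. Its output probabilities are therefore bounded below in terms of $n$, and so is $m'(f')$ for $f'\ne0$.

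Build a candidate network by lifting this one. If $e=1$, also add the lift of an optimal network for $\mathbb Z_q$. The candidate satisfies (ii). By lifting, and by (12) and (13) when $e=1$, its multiplier satisfies:

- $m(qf')=m'(f')$;
- $m(f)=1-\delta$ if $q\nmid f$ and $f$ has order $q$, a case that occurs only for $e=1$;
- $m(f)\le1+\delta$ if $f$ is mixed.

Add (5) to $(1-\delta)^2$ times (6). For some $c=c(n)>0$, we get
$$N_m(u)^2\le\lambda^2\operatorname{Var}u-c\,\Delta(u)+4\delta\sum_{f\text{ mixed}}S_u(f)^2.$$
Suppose $4\delta<c/K$. By Lemma D.1, $m$ is feasible, so it is the optimal multiplier. Moreover, every tight $u$ has $S_u(f)=0$ at all mixed $f$.

If $e\ge2$, every $f$ with $q\nmid f$ is mixed. Tight functions are then $(n/q)$-periodic. As in Appendix C, every optimal network is the lift of an optimal network for $n/q$. This reduces the theorem to $e=1$.

If $e=1$, each level set of a tight $u$ has an indicator of the form $\alpha(x)+\beta(y)$ on $\mathbb Z_{n'}\times\mathbb Z_q$. Such a sum takes at least three values unless $\alpha$ or $\beta$ is constant. So each level set depends on one coordinate. Nonempty proper sets that depend on different coordinates cannot be nested, so $u$ itself depends on one coordinate.

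The same holds for $v$. In a nonzero neuron, $u$ and $v$ depend on the same coordinate, since otherwise (2) makes $\varphi_{u,v}$ constant, contradicting (ii). By (ii), $w$ depends on that coordinate too. ∎

**Proof of Corollary 4.6.** Theorem 4.5 gives a CRT network, so $\nu=\nu_p\otimes\nu_q$. Each factor is invariant under units and is therefore constant away from $0$. Since $\lambda<\kappa_q<\kappa_p$, Theorem 4.3(b) shows that each factor has its unique maximum at $0$. ∎

**Proof of Example 4.7.** We have $\Lambda(2.9)\approx5.55>11/2$, so $\kappa_{11}<\sqrt{2.9}/5.5<0.31$. By Appendix C, it suffices to treat $n=6$.

Combine the lifts of optimal networks for $\mathbb Z_2$ and $\mathbb Z_3$. This network satisfies (ii). By (12) and (13),
$$m(3)=2\lambda,\qquad m(2)=\tfrac{3\sqrt3}2\lambda,\qquad m(1)=\lambda\big(2+\tfrac{3\sqrt3}2-3\sqrt3\lambda\big)<3\lambda.$$
Thus $N_m(u)^2\le\lambda^2[S_u,S_u]$, where
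$$[t,t']=18\,t(1)t'(1)+\tfrac{27}2\,t(2)t'(2)+4\,t(3)t'(3).$$
Put $k^*=\min(k,6-k)$. The possible vectors $t_A=36\,(s_A(1),s_A(2),s_A(3))$ for sets of size $k$ are:

| $k^*$ | $t_A$ |
|---|---|
| 1 | $(1,1,1)$ |
| 2 | $(3,1,0),\ (1,1,4),\ (0,4,0)$ |
| 3 | $(4,0,1),\ (1,3,1),\ (0,0,9)$ |

The table shows that $[t_A,t_B]\le108\min(k^*,l^*)$ for sets of sizes $k$ and $l$. Let $u_1\ge\dots\ge u_6$ be the sorted values of $u$. By (3),
$$[S_u,S_u]\le\frac1{12}\sum_{k,l}g_kg_l\min(k^*,l^*)=\frac1{12}\sum_{i=1}^3(u_i-u_{7-i})^2\le\operatorname{Var}u.$$
So $m$ is feasible.

The diagonal equality $[t_A,t_A]=108k^*$ holds only for $(0,4,0)$ and $(0,0,9)$. These are the $3$-periodic and the $2$-periodic sets. The two vectors have product zero, so a tight $u$ has level sets of only one kind. As in Theorem 4.5, each neuron is then $2$-periodic or $3$-periodic. Both kinds occur by Theorem 4.3(b). ∎

## E Proofs of Theorems 4.8 and 4.9

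Write $N_1$ for $N_m$ with $m\equiv1$, and let $p$ be the least prime factor of $n$. Every prime $q\mid n$ has $\kappa_q\le\kappa_p$ by Theorem 4.2. Applying (5) and (6) with $\lambda=\kappa_p$, inductively over the divisors of $n$, gives
$$N_1(u)\le\kappa_p\,\sigma(u)\quad\text{for all }u:\mathbb Z_n\to\mathbb R.\tag{14}$$

**Proof of Theorem 4.8.** We first bound the optimal multiplier from above. Let $f\ne0$ have order $d$. Let $A$ be the set of $a$ for which $fa/n\bmod1$ lies in $\{0,1/d,\dots,(\lfloor d/2\rfloor-1)/d\}$. Then $\sigma(1_A)\le\frac12$. The modulus $|\widehat{1_A}(\pm f)|$ equals $1/(d\sin(\pi/d))$ for even $d$, and $1/(2d\sin(\pi/2d))$ for odd $d$. Both are at least $1/\pi$.

For $d\ge3$ the frequencies $\pm f$ are distinct, so feasibility gives
$$m(f)\le\frac{\pi^2}{2\sqrt2}\,\lambda<3.49\,\lambda.\tag{15}$$
For $d=2$ the same test gives $m(f)\le2\lambda$. In particular, $m<1$ everywhere when $\lambda\le1/5$.

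Now suppose an optimal network is a CRT network for $n=n_1n_2$. Label the factors so that $n_2$ is odd, and let $p_i$ be the least prime factor of $n_i$.

For each $i$, some nonzero neuron is $n_i$-periodic, since otherwise $m$ would equal $1$ at the frequencies of order $n_i$. Its input function is tight. By (14) on $\mathbb Z_{n_i}$, some $f_i\ne0$ of order dividing $n_i$ has $m(f_i)\ge\lambda/\kappa_{p_i}$. Hence $m(f_1)\ge2\lambda$ and $m(f_2)\ge\frac{3\sqrt3}2\lambda$. Both values are below $1$, so (13) gives
$$m(f_1+f_2)\ge\lambda\Big(2+\frac{3\sqrt3}2-3\sqrt3\,\lambda\Big)>3.55\,\lambda.$$
This contradicts (15). ∎

**Proof of Theorem 4.9.** Suppose a nonconstant $u$ gives equality in (14). Take a prime $q\mid n$, and compare with the sum of (5) and (6) at $\lambda=\kappa_p$.

- If $q>p$, then $\operatorname{Var}\bar u=0$.
- If $q=p$ and $p^2\mid n$, then $C_u=0$. The first case in the proof of Lemma D.1 then shows that $S_u(f)=0$ whenever $p\nmid f$.

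In both cases $u$ is $(n/q)$-periodic. Repeating the argument shows that $u$ is $p$-periodic.

For a single neuron, (2) and (14) give
$$\operatorname{Corr}=\mathbb E\big[w\,(\varphi_{u,v}-\mathbb E\varphi_{u,v})\big]\le\|w\|\sqrt{N_1(u)N_1(v)}\le\kappa_p\|w\|\sqrt{\|u\|\|v\|}.$$
Equality forces $u$ and $v$ to be $p$-periodic, and $w$ to be proportional to $\varphi_{u,v}-\mathbb E\varphi_{u,v}$. To attain it, take this $w$, with $u$ the mean-zero lift of a maximizer in Definition 4.1 and $v(b)=-u(-b)$.

With embeddings, $\|u_j\|\le|E||\theta_j|/\sqrt n$ and $\|v_j\|\le|E'||\theta'_j|/\sqrt n$. Summing over neurons and applying Hölder's inequality gives
$$\operatorname{Corr}(F)\le\frac{\kappa_p}n\,|W|\sqrt{|E|\,|E'|\,|\Theta|\,|\Theta'|}.$$
One extremal neuron with rank-one embeddings attains this bound. So in any maximizer, every neuron with $u_j,v_j,w_j\ne0$ attains the single-neuron bound, and is therefore $p$-periodic. ∎
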